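# Bakery Tokens in Logarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Lamport's Bakery Algorithm, a process picks its token by reading the tokens of all $N$ processes. We show that $\Theta(\log N)$ steps are necessary and sufficient for this task, known as the **Timestamp Problem**. Our algorithm is deterministic and wait-free, uses only atomic reads and writes, and takes $O(\log N)$ steps per call in the worst case, however long the execution is. It uses polynomially many registers, each holding $O(N)$ unbounded integers. The matching lower bound holds for all deterministic read/write algorithms whose tokens come from a fixed partially ordered set.

Our tokens are lexicographically ordered sequences of $O(N)$ natural numbers. We prove that sequences of length at most $d$ require $N/d-1$ steps, so numbered tokens are inherently linear.

Using registers of the same kind, we obtain a mutual exclusion algorithm that is both *abortable* and *First Come First Served* and makes an optimal $O(\log N)$ Remote Memory References. To our knowledge, the best earlier deterministic worst-case bounds from reads and writes were linear for both problems.

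## 1 Introduction

The Bakery Algorithm [17] serves processes in the order of tokens that they pick on arrival. Picking the tokens is a problem in its own right, with uses in fair locks, register constructions, consensus and renaming (see [12]). The *Timestamp Problem* asks for a method GetToken that each process may call any number of times. It returns a *token* from a fixed partially ordered set, subject to one requirement.

- **Order:** If one call ends before another begins, the first returns a smaller token than the second.

Our application is *abortable mutual exclusion* [13]. A process leaves its *Remainder Section* to make a *request*. It executes an *Entry Section*, made up of a *Doorway* of bounded length and a *Waiting Room*, then the *Critical Section (CS)*, and then an *Exit Section*. A process that receives an abort signal in the entry section may skip the CS. Five properties are required.

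- **P1 Mutual Exclusion:** At most one process is in the CS at a time.
- **P2 Starvation Freedom:** Provided every stay in the CS ends, every request that is not aborted reaches the CS.
- **P3 Bounded Exit:** The exit section takes a bounded number of steps.
- **P4 Bounded Abort:** A process that is signaled to abort leaves the entry section within a bounded number of its own steps.
- **P5 First Come First Served (FCFS):** If request $Q$ completes its doorway before request $Q'$ begins, then $Q'$ does not enter the CS until $Q$ has left the CS or begun to abort.

### 1.1 Model

There are $N\ge2$ asynchronous, deterministic processes $P_1,\dots,P_N$. They communicate through atomic multi-writer registers. A *step* is one read or one write, and local computation is free. As is usual for unbounded timestamps [9, 12], the size of a register is not restricted. For P2 we assume that a process outside its remainder section keeps taking steps. The timestamp algorithm needs no such assumption.

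The cost of a lock is the worst-case number of *Remote Memory References (RMRs)* per request. In the Cache-Coherent (CC) model, every write is an RMR, and so is every read of a register that the reader has not read since it was last written. In the Distributed Shared Memory (DSM) model, each register is local to one process, and an access by any other process is an RMR.

### 1.2 Our Contribution and Related Work

He, Gopalakrishnan and Gafni [11] extend two bakery algorithms to *Group Mutual Exclusion (GME)*. Both of their algorithms spend $\Theta(N)$ steps picking a token. Their bound on token numbers rests on an invariant: a shared color cannot flip twice during a slow process's request. Danek and Golab [6] pick tokens in $O(\log N)$ steps by binary search, and they too rely on the surrounding lock to keep the others from running far ahead of a slow process. A stand-alone timestamp algorithm has no such protection. Neither does an abortable lock, in which the others may take tokens and abort indefinitely. This led us to ask what a token costs when nobody can be held back.

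The space complexity of timestamps is $\Theta(N)$ registers [9, 12], and bounded variants can be solved in $O(N)$ steps [8]. Panda et al. [20] study timestamp objects under a different measure, latency. Sublinear step bounds follow from max registers, each with a restriction. The construction of Aspnes, Attiya and Censor-Hillel [2] takes $O(\min(\log m,N))$ steps in an execution with $m$ calls. That of Aspnes and Censor-Hillel [3] is randomized. The bound of Baig, Hendler, Milani and Travers [5] is amortized. Some restriction is unavoidable on this route, since the perturbation method of Jayanti, Tan and Toueg [15] gives a linear lower bound for unbounded max registers.

In Section 2 we give a timestamp algorithm with none of these restrictions. In Section 3 we prove that its step complexity is optimal up to a constant factor, and that no algorithm whose tokens are natural numbers can match it. Ellen, Fatourou and Ruppert [9] had already seen that a richer token order helps, and used one to save a register.

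In Section 4 we build the lock. Jayanti [13] achieved P1 through P5 in $O(\log N)$ RMRs using LL/SC. With reads and writes, that bound was known for FCFS alone [6] and for aborts alone [7, 18]. Table 1 compares these results, and [14] surveys abortable locks that use stronger primitives. Our lock uses more and larger registers than the others in the table.

**Table 1.** Deterministic locks, with worst-case RMR bounds.

| Algorithm | RMR | Reads and writes only? | Abortable? | FCFS? |
|---|---|---|---|---|
| Jayanti [13] | $O(\log N)$ | No | Yes | Yes |
| Danek and Golab [6] | $O(\log N)$ | Yes | No | Yes |
| Lee [18] | $O(\log N)$ | Yes | Yes | No |
| Danek and Lee [7] | $O(N)$ | Yes | Yes | Yes |
| This work | $O(\log N)$ | Yes | Yes | Yes |

We borrow several tools. Our counters chain bounded max registers as in [5]. Changes are located through Fenwick's system of intervals [10]. Memory is recycled in the manner of hazard pointers [19], with the scan spread over many calls as in [1]. The lock keeps a tree of minima as in [13], and its lower bounds on pending tokens resemble Jefferson's global virtual time [16].

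## 2 Generalizing the Bakery Token

A process that has slept for a long time cannot quickly learn how far the others have advanced. Our plan is to make this unnecessary. A token is a sequence of digits. When the active processes notice that a sleeper is falling behind in some digit, they stop increasing that digit and continue in a less significant one. On waking, the sleeper increases the frozen digit. It thereby overtakes everything that happened in its absence, without having to read it.

**Tokens.** A token is a nonempty finite sequence of natural numbers, called *digits*. Sequences are ordered lexicographically, and a proper prefix is smaller than its extensions. We write $|\tau|$ for the length of $\tau$, $\tau_j$ for its $j$-th digit, $\tau|_j$ for its prefix of length $j$ (empty if $j\le0$), and $\pi\cdot x$ for $\pi$ followed by $x$. Let $n$ be the least power of two above $4N+2$, and put

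$$B=25N^2,\qquad H=2N+n+Nn(B+1),\qquad Z=NH+1,\qquad K=(B+1)Z.$$

A digit $x$ has a *round*, $\mathrm{round}(x)=\lfloor x/Z\rfloor$, and a *label*, $x\bmod Z$. Labels serve only to break ties and to recycle memory.

For a sequence $\sigma=\pi\cdot x$ of length $k$, the tokens that *trail* $\sigma$ form the interval

$$R(\sigma)=\{\rho:\ \sigma|_{k-3}\le\rho<\pi\cdot(x-2NZ)\}.$$

The last entry of the upper endpoint may be negative. We also define $\mathrm{hint}(\tau,\pi)$ to be $\tau_{|\pi|+1}$ if $\tau$ properly extends $\pi$, and $0$ otherwise.

**Counters.** For each sequence $\pi$, a counter $Ctr[\pi]$ holds the largest digit placed after $\pi$. We first allow infinitely many counters, and fold them into polynomial space at the end of Appendix I.

We use the following result of [2]. There is a linearizable wait-free *max register* on $\{0,\dots,K-1\}$, initially 0, whose read returns the largest value written. Its operations take $O(\log K)$ steps. It consists of $O(K)$ bits, initially 0, to which only 1 is ever written.

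A counter (Figure 1) has a *bucket* for each $b\ge0$, consisting of such a register $Max[b]$ and a bit $Open[b]$, initially 0.

**Figure 1.** The methods of a counter.

```
Raise(x):  b := ⌊x/K⌋;  Max[b].write(x mod K);  Open[b] := 1

Look(a):   b := ⌊a/K⌋
           while Open[b+1] = 1 do b := b + 1
           return bK + Max[b].read()
```

**Marks.** For $1\le y<n$, let $I(y)=\{y-h+1,\dots,y\}$, where $h$ is the largest power of two dividing $y$. Each position lies in at most $\log_2 n$ of these intervals. A process that changes its digit at a position in $I(y)$ writes a fresh *stamp* into the register $Mark[y]$. A stamp consists of the writer's identifier and a sequence number, so no stamp is written twice.

**Figure 2.** GetToken, code for $P_i$.

```
shared:   Token[1..N], initially all (0)
          Mark[1..n−1], initially all ⊥
          Ctr[π] for every sequence π
private:  copy[1..n−1], initially all ⊥       (kept between calls)
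          w[1..n−1], initially all 1          (kept between calls)

 1  τ := Token[i];  choose a label z;  k := 1
 2  for h := n/2, n/4, ..., 1 do
 3      y := k + h − 1;  m := Mark[y]
 4      if y < |τ| and m = copy[y] then k := y + 1      // accept y
 5      else seen := m                                  // reject y
 6  copy[k] := seen
 7  π := first k−1 digits of τ;  x := Ctr[π].Look(hint(τ, π))
 8  blocked := (Token[w[k]] ∈ R(π·x))
 9  if not blocked then w[k] := (w[k] mod N) + 1
10  if blocked and τ ∉ R(π·x) then                      // pass π·x
11      if x ≠ τ_k then Announce(k)
12      π := π·x;  x := Ctr[π].Look(hint(τ, π))
13  x := (round(x) + 1)Z + z;  Ctr[π].Raise(x)
14  Announce(|π| + 1)
15  Token[i] := π·x;  return π·x

Announce(j):  for each y with j ∈ I(y), in increasing order, do
                  Mark[y] := a fresh stamp
```

The algorithm is given in Figure 2. We call $\tau$ the *input* of a call and the returned token its *output*. Lines 2–5 are a binary search for the first digit of $\tau$ that may be out of date. The resulting position $k$ is the *pivot*. The process reads the current digit there and checks a single process, the one named by $w[k]$. If that process trails and the caller does not, the call *passes*: it keeps digit $k$ and increases digit $k+1$. Otherwise it increases digit $k$. All later digits are dropped.

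Three features make this work. First, a delayed write to a mark cannot conceal a change. It may erase a newer stamp, but it leaves a stamp that also differs from the reader's copy.

Second, the pointer $w[k]$ stops at a trailing process. So a digit that a sleeper may need to read freezes within $O(N^2)$ rounds, and reading it stays cheap.

Third, a trailing process never passes. So every frozen digit has some process left behind near it, and a process can be left behind near only four positions. This bounds the length of a token by $4N+2$.

Appendix I proves these claims and the following theorem.

**Theorem 1.** *The Timestamp Problem has a deterministic wait-free read/write solution in which every call takes $O(\log N)$ steps and distinct calls return distinct tokens from a totally ordered set. It uses $O(N^{12})$ registers, each holding $O(N)$ unbounded integers.*

We have made no attempt to reduce the exponent.

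## 3 The Limits of Token Selection

Suppose that every call takes at most $T$ steps. By stopping at most $T$ processes just before they write, an adversary can *blind* another process. After those writes, its next call returns a fixed token, whatever the remaining processes have done in the meantime. That token must exceed every token they can obtain. No natural number can do so if even one process remains.

The construction can be repeated among the remaining processes, about $N/(T+1)$ times. Each repetition forces one more digit. Moreover, a final caller must discover which of the blinded processes has run, and the adversary can arrange that each step roughly halves the candidates at best. Appendix II makes both arguments precise.

**Theorem 2.** *Consider a deterministic read/write solution of the Timestamp Problem, with any number of registers of any size, in which every call takes at most $T$ steps.*

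*(a) For every fixed partial order on the tokens, $N\le(T+1)2^{T+2}$. Hence $T\ge\log_2N-\log_2\log_2N-O(1)$.*

*(b) If the tokens are lexicographically ordered sequences of at most $d$ natural numbers, then $T\ge N/d-1$.*

Thus numbered tokens need $N-1$ steps. Lexicographic tokens need $\Omega(N/\log N)$ digits to achieve the time bound of Theorem 1.

## 4 Abortable Bakery Algorithm

The Bakery Algorithm has a second linear loop, in which a process waits for each of the others. We replace it by a binary tree of depth $\lceil\log_2N\rceil$, with one leaf per process and two children per internal node. A leaf holds $\infty$ while its process has no request, an earlier token while the process is choosing, and the token of the request after that. Each change is carried to the root. A process that finds the token of a request there wakes its owner.

A delayed writer could overwrite a node with an outdated minimum. We therefore let a process write its *name* at the node first, and only then compute the minimum into a register of its own. Until it has done so, readers see its previous result, capped by a token that it obtained before computing that result. The cap makes the old result safe, because any request that the result missed has a token above the cap.

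The algorithm is given in Figure 3. Lines 3–5 are the doorway, line 6 is the waiting room, and line 8 serves for both exit and abort. Each request waits on one of $3N$ *slots* of its process, and the rule for freeing slots is given in Appendix III. The token of a request carries a tag naming its slot. Tags play no part in comparisons.

**Figure 3.** Abortable Bakery Algorithm, code for $P_i$.

```
shared:   Leaf[1..N], initially all ∞
          for each internal node v:
              Last[v], initially any process below v
              Out[v][j] for each process j below v, initially ∞
          Hazard[1..N] and Go[1..N][1..3N], initially all ⊥
private:  now, and safe[v] for each v, initially all (0)

 1  loop
 2      REMAINDER SECTION
 3      Post(now)
 4      take a free slot s;  mine := GetToken(), tagged (i, s)
 5      Post(mine)
 6      wait until Go[i][s] = mine or an abort is signaled
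 7      unless aborting, CRITICAL SECTION
 8      Post(∞)

Post(val):
 9  Leaf[i] := val
10  for each proper ancestor v of leaf i, bottom up, do
11      Out[v][i] := safe[v]
12      Last[v] := i
13      g := min(Value(left child of v), Value(right child of v))
14      Out[v][i] := g;  safe[v] := min(g, now)
15  now := GetToken()
16  b := Value(root)
17  if b < now and b has a tag (j, s') then
18      Hazard[i] := b
19      if Leaf[j] = b then Go[j][s'] := b

Value(v):  if v is leaf j then return Leaf[j]
           else j := Last[v];  return Out[v][j]
```

**Theorem 3.** *The algorithm of Figure 3 satisfies P1 through P5. It uses only reads and writes on polynomially many registers, each holding $O(N)$ unbounded integers. Apart from spinning on one register, a request takes $O(\log N)$ steps. It makes $O(\log N)$ RMRs in both the CC and the DSM model.*

The RMR bound is optimal. Attiya, Hendler and Woelfel [4] show that deterministic read/write mutual exclusion needs $\Omega(\log N)$ RMRs in both models, even without P4 and P5.

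In GME, each request names a *session*, and P1 and P5 apply only to requests of different sessions. The algorithm extends to this setting with a weak form of *concurrent entry*.

**Corollary 1.** *For $M\ge2$ possible sessions, there is a read/write GME algorithm, with registers of the same size, that satisfies P1 through P5 in $O(\log N\log M)$ RMRs. A request that is not aborted enters the CS within $O(\log N\log M)$ of its own steps, provided no request of another session is active at any time during its entry section.*

Both proofs are in Appendix III. The corollary gives no step bound for a request whose conflicts disappear while it is waiting, and we leave that stronger form of concurrent entry open. We also leave open whether Theorem 1 can be achieved with $O(N)$ registers, and Theorem 3 with bounded ones.

## Appendix I: Proof of Correctness of the Timestamp Algorithm

A call ends with its write in line 15. Lemmas 1–5 hold for any choice of labels in $\{0,\dots,Z-1\}$.

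The Announce in line 11 is said to be *for* the sequence $\pi\cdot x$ being passed, and the one in line 14 is *for* the output. The following invariant is immediate by induction on the calls of a process.

**Invariant 1.** *Let $Token[i]=\tau$, $j\le|\tau|$ and $\tau_j>0$. Then $P_i$ has completed, on $Ctr[\tau|_{j-1}]$, either $Raise(\tau_j)$ or a Look returning $\tau_j$. It has then completed an Announce for $\tau|_j$.*

**Lemma 1.** *Every counter has the following properties.*

*(a) A Look returns 0 or the argument of a Raise that has begun.*

*(b) A Look that begins after $Raise(x)$ has ended, or after a Look has returned $x$, returns at least $x$.*

*Proof.* Call bucket $b$ *open* if $b=0$ or $Open[b]=1$. By Invariant 1 and induction, every Look starts and ends in an open bucket. The argument of a Raise exceeds the result of an earlier Look by less than $2Z\le K$. So the open buckets always form an initial segment. An open bucket $b>0$ has had its max register written, which gives (a).

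In (b), the bucket of $x$ is open when the Look begins. The Look therefore ends in a later bucket, or it ends in that bucket and reads at least $x\bmod K$. ∎

Until Lemma 4, we consider executions in which all inputs have length less than $n$. Lemma 4 shows that these are all the executions.

In line 3, $k-1$ is a multiple of $2h$, so $I(y)=\{k,\dots,k+h-1\}$. Some $y$ is rejected, since $n-1$ cannot be accepted. Hence a call with input $\tau$ and pivot $k$ has these properties.

- We have $k\le|\tau|$, and the accepted intervals partition $\{1,\dots,k-1\}$.
- The last rejected index is $k$, so line 6 stores the value read from $Mark[k]$. The intervals accepted after that read partition $I(k)\setminus\{k\}$.
- The output extends $\tau|_{k-1}$. It has length $k+1$ if the call passes, and length $k$ otherwise.

In particular, if the output of a call properly extends a nonempty $\sigma$ and its input does not, then the call passes $\sigma$.

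**Lemma 2.** *Suppose a call with input $\tau$ accepts $y$. Let $\sigma=\tau|_{j-1}\cdot c$, where $j\in I(y)$ and $c>\tau_j$. Then no Announce for $\sigma$ wrote $Mark[y]$ before the call read it.*

*Proof.* We use induction on $y$. Let $O$ be the last earlier call of the same process with pivot at most $y$. It exists because a first call has pivot 1 and accepts nothing. Since $|\tau|>y$, the call $O$ has pivot $y$ and passes $\tau|_y$. It is the call that last set $copy[y]$.

As $y$ is accepted and stamps are never repeated, $Mark[y]$ was not written between the two reads. So suppose that an Announce for $\sigma$ wrote $Mark[y]$ before $O$ read it.

If $j=y$, Lemma 1(b) shows that line 7 of $O$ returned at least $c$. But it returned $\tau_y<c$.

If $j<y$, then after reading $Mark[y]$, the call $O$ accepted some $y'<y$ with $j\in I(y')$. The Announce wrote $Mark[y']$ before $Mark[y]$, hence before $O$ read $Mark[y']$. The input of $O$ agrees with $\tau$ in its first $y-1$ digits, so this contradicts the induction hypothesis. ∎

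**Lemma 3.** *The algorithm has the Order property.*

*Proof.* Let a call with output $\alpha$ end before the start of a call with input $\tau$, pivot $k$ and output $\beta$. Put $\pi=\tau|_{k-1}$. Since $\beta$ properly extends $\pi$, we are done if $\alpha\le\pi$.

Suppose $\alpha>\pi$ and $\alpha$ does not extend $\pi$. Then $\alpha|_j=\tau|_{j-1}\cdot c$ for some $j<k$ and $c>\tau_j$. By Invariant 1, an Announce for $\alpha|_j$ ended before the second call began. That call accepted some $y$ with $j\in I(y)$, contradicting Lemma 2.

So $\alpha$ properly extends $\pi$. By Invariant 1 and Lemma 1(b), line 7 returns some $x\ge\alpha_k$. If $x>\alpha_k$ or the call does not pass, then $\beta_k>\alpha_k$. Otherwise $\beta$ properly extends $\alpha|_k$. Then either $\alpha=\alpha|_k$, or line 12 returns at least $\alpha_{k+1}$ and so $\beta_{k+1}>\alpha_{k+1}$. In every case $\alpha<\beta$. ∎

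Every output exceeds $(0)$, so each register $Token[i]$ increases strictly. We will often use the fact that the proper extensions of a sequence form an interval of the order.

**Lemma 4.** *Every token has length at most $4N+2$.*

*Proof.* Otherwise consider the first call that passes with pivot $4N+2$. Stop all other processes and let it finish, which it does because only finitely many buckets are open. Let $\alpha$ be its output and $t$ the time at which it began. By Lemma 3, every value held in the array $Token$ up to time $t$ is less than $\alpha$.

Fix $k\le4N+1$ and put $\sigma=\alpha|_k$. We claim that at time $t$ some entry of $Token$ lies in the closed interval $J_k=[\alpha|_{k-3},\alpha|_k]$.

The input of our call properly extends $\sigma$. So an earlier call passed $\sigma$, and some entry of $Token$ was in $R(\sigma)$ before $t$. If some entry is in $R(\sigma)$ at time $t$, the claim holds, because $R(\sigma)\subseteq J_k$.

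Otherwise, let $t'<t$ be the last time at which an entry, say $Token[r]$, left $R(\sigma)$. No entry is in $R(\sigma)$ between $t'$ and $t$. At time $t$ we have $\alpha|_{k-3}\le Token[r]<\alpha$. If this value is outside $J_k$, it properly extends $\sigma$. Then $P_r$ has by time $t$ completed a call $O$ that passes $\sigma$.

The call $O$ read a member of $R(\sigma)$ in line 8, so it began before $t'$. It did not end before $t'$, because $Token[r]<\sigma$ until then. So $O$ is the call that ended at $t'$, and its input is in $R(\sigma)$. Line 10 forbids such a call to pass $\sigma$. This proves the claim.

The $N+1$ intervals $J_1,J_5,\dots,J_{4N+1}$ are pairwise disjoint, and $Token$ has only $N$ entries. This is a contradiction. ∎

Say that $\pi$ is *within reach* of a token $\rho$ if $\pi$ is empty, or if $\pi=\rho|_{j-1}\cdot c$ for some $j\le|\rho|$ and $c\ge\rho_j$. By Lemma 1(b), a call accesses $Ctr[\pi]$ only if $\pi$ is within reach of its input.

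**Lemma 5.** *Suppose that at time $t_1$ the sequence $\pi$ is within reach of $\rho=Token[r]$. Put $a=\mathrm{hint}(\rho,\pi)$. Then every Raise begun on $Ctr[\pi]$ by time $t_1$ has round at most $\mathrm{round}(a)+B$.*

*Proof.* Put $k=|\pi|+1$. We first find a time $t_0\le t_1$ such that

1. no Look on $Ctr[\pi]$ that ended before $t_0$ returned more than $a$, and
2. $\pi|_{k-3}\le Token[r]<\pi\cdot(a+1)$ throughout $[t_0,t_1]$.

Let $j=k$ if $\rho$ properly extends $\pi$, and $j=k-1$ otherwise. In the second case $\rho\le\pi$. In both cases $\rho<\pi\cdot(a+1)$, which gives the upper bound in (2).

If $\rho|_j=(0)$, let $t_0$ be the start of the execution. Otherwise let $t_0$ be the start of the first call $O$ of $P_r$ whose output has prefix $\rho|_j$. The pivot of $O$ is $j-1$ or $j$. So its input has prefix $\rho|_{j-2}$, which gives the lower bound in (2). Also, $O$ performs a Look on $Ctr[\rho|_{j-1}]$ that returns at most $\rho_j$.

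If $j=k$, then (1) follows from Lemma 1(b). If $j=k-1$, that Look returned less than $\pi_j$. Indeed, either $\rho_j<\pi_j$, or $\rho=\pi$, in which case $O$ has output $\pi$ and produced $\pi_j$ in line 13. By Lemma 1(b), no Look on $Ctr[\pi|_{j-1}]$ returned $\pi_j$ before $t_0$. So nobody had passed $\pi$, and $Ctr[\pi]$ had not been accessed. Again (1) holds.

Now let $M$ be the largest round of a Raise begun on $Ctr[\pi]$ by $t_1$. By Lemma 1(a) and line 13, all rounds from 1 to $M$ occur. Put $D=M-\mathrm{round}(a)-2N-1$, and assume $D>0$, as otherwise we are done. For each of the top $D$ rounds, *choose* one call that begins a Raise of that round by $t_1$.

In a chosen call, the Look on $Ctr[\pi]$ returned some $x$ with $x-2NZ\ge a+1$. By (1), it ended after $t_0$. By (2), $Token[r]\in R(\pi\cdot x')$ throughout $[t_0,t_1]$, for every $x'\ge x$. We count the chosen calls of one process, in three classes.

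*Pivot $k$, not blocked.* Consider the calls of the process from the first to the last in this class. Each of them with pivot $k$ looks at $Ctr[\pi]$ in line 7, obtains at least what the first one obtained, and executes line 8 during $[t_0,t_1]$. So none of them moves $w[k]$ away from $r$. Each call in the class advances $w[k]$ cyclically. Hence the class has at most $N-1$ calls.

*Pivot $k$, blocked.* Such a call did not pass, so its input $\tau$ is in $R(\pi\cdot x)$. As $\tau$ properly extends $\pi$, this means $\tau_k<x-2NZ$. Every earlier Raise by this process on $Ctr[\pi]$ had argument at most $\tau_k$. So the rounds raised by calls in this class are more than $2N$ apart, and the class has at most $1+D/(2N)$ calls.

*Pivot $k-1$.* Such a call passes $\pi$. Let $O_1,\dots,O_m$ be the calls of the process that pass $\pi$ and end by $t_1$. We show that $m\le6N+3$, so that the class has at most $6N+4$ calls.

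For $s\ge2$, the input of $O_s$ properly extends $\pi$. So $O_s$ rejected $k-1$ because of a changed stamp, and $Mark[k-1]$ was written between the reads of it by $O_{s-1}$ and $O_s$. At least $m-3$ of these writes fall in the period between the end of $O_1$ and the start of $O_m$.

By Lemma 3, any call contained in this period has an output that properly extends $\pi$. A call whose input and output both properly extend $\pi$ announces only positions $k$ and above, so it does not write $Mark[k-1]$. Thus each process has at most three calls that write $Mark[k-1]$ in the period: its first call contained in the period, and one overlapping each end. A call writes a given mark at most twice. Hence $m-3\le6N$.

Summing over the classes and the processes,

$$D\le N\Big((N-1)+1+\frac{D}{2N}+6N+4\Big).$$

So $D\le14N^2+8N$, and $M-\mathrm{round}(a)\le14N^2+10N+1\le B$. ∎

**Lemma 6.** *Every call takes $O(\log N)$ steps.*

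*Proof.* The input of a call stays in $Token$ until the call ends. So by Lemma 5, while a call uses a counter with hint $a$, every value raised on that counter is less than $a+K$. No bucket beyond $\lfloor a/K\rfloor+1$ is open, and the loop in Look makes at most two tests. Each counter operation thus takes $O(\log K)=O(\log N)$ steps. Lines 2–5 and each Announce take $O(\log n)$ steps. ∎

It remains to choose the labels and bound the space. Give each process $H$ nonzero labels of its own. A token *occupies* the label of its last digit until the process that obtained it *retires* it. Line 1 chooses an unoccupied label of the caller.

Each process divides its calls into batches of $N$. At the start of a batch, the *candidates* are its unretired tokens that are not prefixes of its current token. In the $j$-th call of the batch, it also reads $Token[j]$. At the end of the batch, it retires each candidate that is within reach of none of the $N$ tokens read.

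**Lemma 7.** *An unoccupied label is always available. After $\pi$ is retired, $Ctr[\pi]$ is never accessed.*

*Proof.* Fix a token $\rho$ read in a batch and a position $j\le|\rho|$. Consider the candidates $\rho|_{j-1}\cdot c$ with $c\ge\rho_j$. Their last digits have distinct rounds, by Lemma 1(b). By Lemma 5, applied to $\rho|_{j-1}$ at the time of the read, there are at most $B+1$ of them.

So at most $Nn(B+1)$ candidates survive a batch. At most $n+N$ other tokens are unretired at its end, and the next batch needs $N$ more labels. The total is $H$.

Let $\pi$ be retired at the end of a batch, and let $\tau$ be the token of the process at the start of that batch. As $\pi<\tau$ and $\pi$ is not a prefix of $\tau$, all extensions of $\pi$ are less than $\tau$. A call that accesses $Ctr[\pi]$ outputs an extension of $\pi$ when run to completion. By Lemma 3, such a call began before the batch. If it were still running at the end of the batch, its input would have been read during the batch. Since $\pi$ is within reach of that input, $\pi$ would not have been retired. ∎

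*Proof of Theorem 1.* Lemmas 3 and 6 give the Order property and the step bound. Tokens of different processes end in different labels, and tokens of one process increase, so all outputs are distinct.

Allocate one block of registers for the empty sequence and one for each label. Store $Ctr[\pi]$ in the block named by the label of the last digit of $\pi$. A zero digit occurs only in the first position, so the block of label 0 serves only $Ctr[(0)]$. Any other nonempty $\pi$ is passed before its counter is accessed. By Lemma 1(a), $\pi$ has by then occupied its label. By Lemma 7, counters that share a block are therefore accessed during disjoint periods.

Within a counter, let $u$ be the highest open bucket at some moment. The proof of Lemma 6 shows that only buckets $u-1$, $u$ and $u+1$ can be accessed at that moment. Since $u$ never decreases, bucket $b$ is never accessed once a bucket numbered $b+3$ or higher has been. We therefore store bucket $b$ in part $b\bmod3$ of the block.

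Bits that share a register are now accessed during disjoint periods, and only 1 is ever written to them. Name each bit by its sequence, its bucket and its place in the bucket. To set a bit, write its name into the register. To read it, test whether the register holds its name. This simulates the infinite memory step for step, and nothing needs to be cleared. There are $Z+1=O(N^5)$ blocks of $O(K)=O(N^7)$ registers each. By Lemma 4, each register holds $O(N)$ integers. ∎

## Appendix II: Proof of the Lower Bounds

A process is *idle* if it is between calls. For a set $U$ of processes, a *$U$-execution* is one in which only members of $U$ take steps. They may start any number of calls. The first lemma is a perturbation argument in the style of [15].

**Lemma 8.** *Let $U$ be a set of at least $T+2$ processes that are idle in a reachable configuration. Some $U$-execution leads to a configuration $C$ with a partition $U=\{q\}\cup W\cup U'$ such that:*

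1. *$q$ and the members of $U'$ are idle.*
2. *$|W|\le T$, and the members of $W$ are about to write to distinct registers, which form a set $S$.*
3. *Let $E$ be the execution from $C$ consisting of these writes followed by a solo call of $q$. No $U'$-execution from $C$ writes to a register outside $S$ that is accessed in $E$.*

*Proof.* Fix $q\in U$. A *setup* consists of a configuration reached by a $(U\setminus\{q\})$-execution and a set $W\subseteq U\setminus\{q\}$ of processes about to write to distinct registers, all of which $q$ accesses in the corresponding execution $E$. Taking $W=\emptyset$ gives a setup.

List the distinct registers that $q$ accesses in $E$, in order of first access. The *signature* of the setup is the string of $T$ bits whose $h$-th bit is 1 exactly when the $h$-th register exists and lies in $S$. Choose a setup with the lexicographically largest signature.

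Suppose (3) fails. Stop the offending execution just before its first write to a listed register outside $S$, say the $h$-th. Form a new set $W$ from the process about to make this write and those members of the old $W$ that write to one of the first $h-1$ registers. After the new writes, these $h-1$ registers hold the same values as they did after the old writes. So $q$ accesses the same first $h$ registers. The new signature agrees with the old one in its first $h-1$ bits and changes bit $h$ from 0 to 1. This is a contradiction.

Finally, let the members of $U'$ finish their calls. By (3), this does not affect $E$, and (3) remains true. ∎

By (3), $E$ can be run after any $U'$-execution from $C$, and $q$ always returns the same token.

*Proof of Theorem 2(a).* Put $m=2^{T+2}$ and suppose $N>m(T+1)$. Apply Lemma 8 $m$ times, each time to the set $U'$ left by the previous application. The $i$-th application gives $W_i$, $S_i$, $E_i$, the token $\tau_i$ returned in $E_i$, and a remaining set $U_i$. Let $C$ be the final configuration and let $p\in U_m$.

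Each $E_i$ can be run from $C$. For $i<j$, the execution $E_j$ is a $U_i$-execution. So (3) gives:

$(*)$ If $i<j$ and a register is written in both $E_i$ and $E_j$, then it belongs to $S_i$.

We construct an execution $\gamma$ from $C$, consisting of one call by $p$ and some inserted writes. We maintain a set $V$, initially $\{1,\dots,m\}$. Whenever $p$ is about to access a register $X$ for the first time, let $V_X$ be the set of $i\in V$ such that $E_i$ writes $X$.

- If $|V_X|\le\max(1,|V|/2)$, remove $V_X$ from $V$.
- Otherwise, let $j$ be the second largest member of $V_X$. By $(*)$, a member of $W_j$ is about to write $X$. Insert that write, and replace $V$ by $\{i\in V_X:i<j\}$.

In both cases the new size of $V$ is at least $|V|/2-2$. There are at most $T$ such changes, so at the end $|V|+4\ge(m+4)/2^T>4$. Pick $i\in V$, and let $\alpha$ be the token returned by $p$.

All inserted writes come from sets $W_j$ with $j>i$, so $\gamma$ is a $U_i$-execution. Running $\gamma$ and then $E_i$ shows that $\alpha<\tau_i$.

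Now run $E_i$ first and then the steps of $\gamma$. Every register that $p$ accesses is either not written in $E_i$, or overwritten just before $p$ first accesses it. So $p$ again returns $\alpha$, and $\tau_i<\alpha$. This is a contradiction. ∎

*Proof of Theorem 2(b).* Add one to each digit and pad with zeros to length $d$. This embeds the tokens, in order, into the ordinals below $\omega^d$. We prove the following claim by induction on $j$.

> Let $U$ be a set of more than $j(T+1)$ processes that are idle in a reachable configuration. Suppose $\alpha=0$, or some completed call has returned at least $\alpha$. Then for every integer $s\ge1$, some $U$-execution completes a call returning at least $\alpha+\omega^j s$ and leaves $U$ idle.

For $j=0$, one process makes $s+1$ calls. For the step from $j$ to $j+1$, apply Lemma 8. The set $U'$ has more than $j(T+1)$ members. By the induction hypothesis and the Order property, the fixed token returned in $E$ exceeds $\alpha+\omega^js$ for every $s$. It is therefore at least $\alpha+\omega^{j+1}$. Run $E$ and let all of $U$ finish. Doing this $s$ times proves the claim.

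If $N>d(T+1)$, the claim with $j=d$ produces a token of at least $\omega^d$, which is impossible. ∎

## Appendix III: Proof of Correctness of the Abortable Bakery Algorithm

An execution of lines 11–14 is a *visit* to $v$. The *token of a request* is the one it obtains in line 4. A request is *registered* at an internal node $v$ once its first Post has written $Last[v]$, and at its leaf once that Post has executed line 9. It is *released* once its last Post has written $\infty$ to its leaf. The Order property has the following consequence.

$(**)$ If the token of a request is smaller than the result of some GetToken call, then the request completed line 3 before that call ended.

**Lemma 9.** *Suppose $Value(v)$ returns $b$. Let $Q$ be a request that was registered at $v$ before this evaluation began and whose token, whenever obtained, is less than $b$. Then $Q$ was released before the evaluation ended.*

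*Proof.* We use induction on the height of $v$. From registration to release, the leaf of $Q$ holds a value no larger than the token of $Q$. This settles the leaves.

Let $v$ be internal and let $v'$ be its child on the path to the leaf of $Q$. The evaluation read a name $j$ from $Last[v]$. That name was written in some visit $X$ of $P_j$, no earlier than the registration of $Q$ at $v$. Since line 11 precedes line 12, the value $b$ was written into $Out[v][j]$ in $X$ or in a later visit of $P_j$.

Suppose $b$ was written in line 14. That visit evaluated $Value(v')$ after $Q$ was registered at $v'$, and obtained at least $b$. The induction hypothesis applies.

Suppose $b$ was written in line 11. As $b$ exceeds a token, it is not $(0)$. So $b=\min(g,now)$ was computed in an earlier visit $Y$, and this value of $now$ came from a GetToken call that ended before $Y$ began. By $(**)$, $Q$ was registered at $v'$ before $Y$ began. The evaluation of $Value(v')$ in $Y$ returned at least $g\ge b$, and again the induction hypothesis applies. ∎

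**Lemma 10.** *The algorithm satisfies Mutual Exclusion and FCFS.*

*Proof.* A request with token $b$ enters the CS only after some process has obtained $b$ in line 16 and found $b<now$. By $(**)$, every request with a smaller token was registered at the root before that evaluation began. By Lemma 9, all such requests have been released. Tokens are distinct and totally ordered, which gives P1. The Order property then gives P5. ∎

**Lemma 11.** *Suppose that at time $t$ every Post begun by a process below $v$ has finished with $v$. Then, until another such Post begins, $Value(v)$ returns the minimum of the leaves below $v$.*

*Proof.* This is clear if $v$ is a leaf or has never been visited. Otherwise, let $X$ be the last visit to write $Last[v]$ before $t$, made by $P_j$. Every Post begun below $v$ by time $t$ wrote $Last[v]$ no later than $X$ did, and had finished with the children of $v$ before that. By induction on the height, $X$ computes the minimum of the leaves. It leaves that value in $Out[v][j]$, and $Last[v]=j$. ∎

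**Lemma 12.** *The algorithm satisfies Starvation Freedom, provided that only the token of a request is written into its slot while it holds the slot.*

*Proof.* Suppose not. Among the requests that wait forever, let $Q$ have the least token $\tau$. Call a process *busy* if it executes infinitely many Posts. Call a value *right for $v$* if it equals $\tau$ when the leaf of $Q$ is in the subtree of $v$, and exceeds $\tau$ otherwise. We show by induction on the height that all sufficiently late evaluations of $Value(v)$ return values that are right for $v$.

By the Order property, only finitely many GetToken calls return at most $\tau$. So the leaf and the variable $now$ of a busy process eventually stay above $\tau$. Any other process ends in the remainder section with leaf $\infty$, or waits forever with its token in its leaf. This settles the leaves.

If there is no busy process below $v$, Lemma 11 applies. Otherwise, $Last[v]$ eventually names only busy processes. By the induction hypothesis, their late visits compute a value $g$ that is right for $v$. Since $now>\tau$, the value $\min(g,now)$ is right for $v$ as well. So eventually their registers $Out[v][\cdot]$ hold only right values. This completes the induction.

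If some process is busy, one of its Posts finds $b=\tau<now$ in line 17. If none is, consider the Post that is last to finish its visit to the root. It starts line 15 after $Q$ has obtained $\tau$, so $now>\tau$, and by Lemma 11 it finds $b=\tau$. In both cases the test in line 19 succeeds and $\tau$ is written into the slot of $Q$. It stays there, so $Q$ stops waiting. This is a contradiction. ∎

*Proof of Theorem 3.* We first give the rule for slots. Each process divides its requests into batches of $N$, and reads $Hazard[j]$ during the $j$-th request of a batch. At the end of the batch, it frees every slot taken before the batch, except those whose request's token it has just read. At most $2N$ slots remain taken, so $3N$ slots suffice.

Suppose $P_i$ is about to write a token $b$ in line 19. It read $b$ from a leaf before the request of $b$ was released, and $Hazard[i]=b$ from before that read until after the write. Any batch that could free the slot of $b$ begins after the release. If it ends before the write, it reads $b$ from $Hazard[i]$ and keeps the slot. So $b$ is never written into its slot after the slot has been freed. This establishes the proviso of Lemma 12.

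Lemmas 10 and 12 now give P1, P2 and P5. Outside line 6, a request makes four GetToken calls, climbs the tree three times, and takes $O(1)$ further steps. By Theorem 1 this is $O(\log N)$ steps, which gives P3 and P4.

In the CC model, line 6 costs at most two RMRs, since any write to the slot ends the wait. In the DSM model it costs none, if $Go[i][\cdot]$ is local to $P_i$. The lock adds $O(N^2)$ registers to those of Theorem 1. ∎

*Proof of Corollary 1.* Write sessions as strings of $\ell=\lceil\log_2M\rceil$ bits. Add a tree for each pair $(j,e)$ with $1\le j\le\ell$ and $e\in\{0,1\}$. In every Post, a request of session $s$ first executes lines 9–14 on each of the $\ell$ trees $(j,s_j)$. After line 5, it evaluates the roots of the $\ell$ trees $(j,1-s_j)$ once. If all the results exceed its token, it skips line 6.

A request of another session uses one of the trees evaluated. If it has a smaller token, then by $(**)$ it was registered there before the evaluation. By Lemma 9, line 6 is skipped only if every such request has left the CS or begun to abort. Together with the proof of Lemma 10, this gives P1 and P5. The proofs of P2 through P4 are unchanged, and the cost becomes $O(\ell\log N)$.

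If no request of another session is active during the entry section, the trees evaluated have no Post in progress and all their leaves hold $\infty$. By Lemma 11 all the results are $\infty$, and the request enters without waiting. ∎
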